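# Exact convergence rates of the polyhedral hierarchy for standard bi-quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ling, He and Qi bound the optimal value of a standard bi-quadratic program (StBQP) from below by polyhedral cones with two independent levels $s$ and $r$. We determine how the error depends on both levels when the instance is fixed. Up to constant factors, and uniformly for all large $s$ and $r$, it is a sum of monomials from the following list: $s^{-a}$ and $r^{-a}$ with $a\in(\mathbb Q\cap[1,2])\cup\{3,4\}$, and $s^{-i}r^{-j}$ with $i,j\in\{1,2\}$. Every monomial on the list is needed for some instance. For multi-quadratic programs on $d$ simplices with equal levels, the orders of non-finite convergence are exactly the rationals in $[1,2d-2]$ and the two numbers $2d-1$ and $2d$. We also obtain an a posteriori estimate of the error that is accurate within a factor of two.

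## 1 Introduction

This paper concerns the *standard bi-quadratic program*

$$p^{\min}=\min\Big\{p(x,y)=\sum_{i,j=1}^n\sum_{k,l=1}^m a_{ijkl}x_ix_jy_ky_l\ \Big|\ x\in\Delta_n,\ y\in\Delta_m\Big\},\tag{1.1}$$

where $\Delta_n$ is the standard simplex in $\mathbb R^n$ and $\mathcal A=(a_{ijkl})$ is partially symmetric. It contains the standard quadratic program (StQP) as a special case.

Ling, He and Qi [10] introduced the polyhedral cone $\mathscr C^{s,r}_{n,m}$ of those tensors whose form has nonnegative coefficients after multiplication by $(\sum_i x_i)^s(\sum_k y_k)^r$. With $\mathcal E$ the tensor of ones, this cone gives the lower bound

$$p_{\mathscr C}^{(s,r)}=\max\{\lambda\mid \mathcal A-\lambda\mathcal E\in\mathscr C^{s,r}_{n,m}\}\le p^{\min}.$$

The following worst-case estimates are known.

**Theorem 1.1.** (i) [3, 5] *For a StQP with objective $f$, the corresponding bound of level $r$ has error at most $(f^{\max}-f^{\min})/(r+1)$.*

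(ii) [10] *For problem (1.1),*

$$p^{\min}-p_{\mathscr C}^{(s,r)}\le\frac{s+r+4}{(s+1)(r+1)}\,(p^{\max}-p^{\min}).$$

Further estimates of order $1/r$ on one simplex appear in [5, 11, 13, 14]. A second line of work asks when such bounds become exact. Handelman [8] and Castle, Powers and Reznick [4] characterized the forms with zeros that have a Pólya certificate. Sağol and Yıldırım [12] described the StQP instances with finite convergence. Baldi, Sinn, Telek and Weigert [1] obtained Pólya certificates for sparse polynomials and for products of simplices.

Finite convergence can fail in (1.1), as the examples in Section 5 show. (It is asserted in [10, Sect. 3] that every copositive tensor lies in some $\mathscr C^{s,r}_{n,m}$. That assertion is incorrect, but Theorem 1.1 does not depend on it.) The results above do not identify the rate in such cases. Nor do they describe how the two levels interact. We therefore ask: *which functions of $(s,r)$ can be the error of a fixed instance?*

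Our main result, Theorem 4.2, says that every instance satisfies

$$p^{\min}-p_{\mathscr C}^{(s,r)}\ \asymp\ s^{-a}+r^{-b}+\sum_{(i,j)\in\Gamma}s^{-i}r^{-j}\tag{1.2}$$

for some $\Gamma\subseteq\{1,2\}^2$ and some $a,b$ in

$$\Theta:=(\mathbb Q\cap[1,2])\cup\{3,4,\infty\}.$$

None of these monomials can be struck from the list. In particular, the orders that occur for $s=r$ are exactly the elements of $\Theta$. The error can decay like $r^{-4/3}$, $r^{-199/100}$ or $r^{-3}$, but never like $r^{-5/2}$ or $r^{-7/2}$.

The proof has two main ingredients. Section 3 decomposes the generators of the dual cones, which shows that the interaction between the levels contributes at most $O(1/(sr))$. Section 4 treats errors below that threshold by studying dominant monomials, and then extends the classification of orders to any number of simplices. Section 5 constructs instances with the prescribed rates.

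We use the following notation. The unit vectors are $e_i$, and $|\xi|=\sum_i\xi_i$. We write $\xi^{\underline\alpha}=\prod_i\xi_i(\xi_i-1)\cdots(\xi_i-\alpha_i+1)$. The relation $F\lesssim G$ means that $F\le CG$ once all levels involved, or the index of a sequence, are large enough. We write $F\asymp G$ if $F\lesssim G\lesssim F$. Positive constants $c,C$ may depend on the instance and may change from line to line. Finally, $N^{-\infty}=0$, $S=s+2$ and $R=r+2$.

## 2 Preliminaries

It is convenient to allow $d$ blocks of variables from the start. Let $x=(x^{(1)},\dots,x^{(d)})$ range over $\Delta=\Delta_{n_1}\times\dots\times\Delta_{n_d}$. Let $p(x)=\sum_\alpha c_\alpha x^\alpha$ be multi-quadratic, so that every *exponent* $\alpha$ has $|\alpha^{(k)}|=2$ for all $k$. Denote by $p[X_1,\dots,X_d]$ the multilinear function of symmetric matrices that equals $p(x)$ at $X_k=x^{(k)}x^{(k)\top}$.

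For $\xi\in\mathbb R^n$ put

$$M(\xi)=\xi\xi^\top-\operatorname{Diag}(\xi),\qquad \bar M(\xi)=\frac{M(\xi)}{|\xi|(|\xi|-1)}\quad(|\xi|>1).$$

For an integer $N\ge2$, let $K_N$ be the convex cone generated by the $M(\xi)$ with $\xi\in\mathbb N^n$ and $|\xi|=N$. Let $K_\infty$ be generated by the $xx^\top$ with $x\ge0$. Let $H_N$ consist of the matrices in $K_N$ whose entries sum to one. For finite $N$, these are the laws of two terms of an exchangeable sequence of length $N$; see [7].

We have $\sum_i\xi_iM(\xi-e_i)=(|\xi|-2)M(\xi)$. Also, $\mathbb E\,\bar M(\xi)=xx^\top$ when $\xi$ is multinomial with parameters $N$ and $x$. Hence

$$K_2\supseteq K_3\supseteq\dots\supseteq K_\infty.\tag{2.1}$$

For levels $N_k\in\{2,3,\dots,\infty\}$ define

$$\ell(N_1,\dots,N_d)=\min\{p[X_1,\dots,X_d]\mid X_k\in H_{N_k}\},\qquad \varepsilon=p^{\min}-\ell.$$

By (2.1), the error $\varepsilon$ is nonnegative and nonincreasing in each level. By multilinearity, the minimum is attained at generators. For finite levels it is therefore the least value of

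$$\hat p(\xi):=p[M(\xi^{(1)}),\dots,M(\xi^{(d)})]=\sum_\alpha c_\alpha\xi^{\underline\alpha}$$

over nonnegative integer vectors with block sums $N_k$, divided by $\prod_kN_k(N_k-1)$. For $d=2$, the polyhedral description in [10, Sect. 3] gives $\ell(S,R)=p^{(s,r)}_{\mathscr C}$.

Subtracting $p^{\min}\prod_k|x^{(k)}|^2$ from $p$ does not change $\varepsilon$. In the proofs we therefore assume $p^{\min}=0$.

Write $p_{k,i}(x)$ for the value of $p$ when $x^{(k)}$ is replaced by $e_i$, and set

$$V_kp(x)=\sum_ix_i^{(k)}p_{k,i}(x)-p(x).$$

**Lemma 2.1.** *With $N=\min_kN_k$,*

$$\ell(N_1,\dots,N_d)=\min_{x\in\Delta}\Big\{p(x)-\sum_k\frac{V_kp(x)}{N_k}\Big\}+O(N^{-2}).$$

*Proof.* Let $G$ be the function in braces. For $z$ in a simplex,

$$\bar M(N_kz)=zz^\top-\frac{\operatorname{Diag}(z)-zz^\top}{N_k-1}.$$

So $\ell$ differs by $O(N^{-2})$ from the minimum of $G$ on the product of the grids with denominators $N_k$. A block of infinite level is not discretized.

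Following [6], round a minimizer of $G$ on $\Delta$ to a grid point at distance $O(1/N)$ in the smallest face containing it. The derivative of $G$ along that face vanishes at the minimizer, and the second derivatives of $G$ are bounded independently of the levels. Rounding thus costs $O(N^{-2})$. ∎

**Lemma 2.2.** *Let $f\neq0$ be a multi-quadratic form in $j\ge0$ blocks. Suppose that $f(z)\le0$ at a point $z$ with all coordinates positive. Then there is $c>0$ such that, for all large $N_1,\dots,N_j$, some nonnegative integer vector $\eta$ with these block sums satisfies $\hat f(\eta)\le-cN_1\cdots N_j$.*

*Proof.* For $j=0$, the form is a negative constant. For $j\ge1$, it suffices to show that the bound $\ell$ of $f$ is at most $-c/N_k$ for some fixed $k$. This is clear if $f^{\min}<0$. So assume $f\ge0$ on $\Delta$, $z\in\Delta$ and $f(z)=0$.

At a zero of $f$, every $V_kf$ is nonnegative. Suppose that all $V_kf$ vanish at all zeros. Then the copositive quadratic form $f(\cdot,z^{(2)},\dots,z^{(j)})$ has zero diagonal, so its coefficients are nonnegative. It vanishes at $z^{(1)}>0$, hence identically. Thus $(x^{(1)},z^{(2)},\dots,z^{(j)})$ is a zero for every $x^{(1)}$. Repeating the argument in the other blocks gives $f=0$, a contradiction.

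Hence $V_kf>0$ at some zero, for some $k$. Apply Lemma 2.1 with all levels except $N_k$ infinite, and then use (2.1). ∎

## 3 Comparison of the approximating cones

We begin with a membership test for $K_N$. Here $\{t\}$ is the fractional part of $t$.

**Lemma 3.1.** *Let $z\in\mathbb R^n_+$ satisfy $\sum_i\lfloor z_i\rfloor\ge N\ge2$. If $v_i\le z_i-\{z_i\}(1-\{z_i\})$ for all $i$, then $zz^\top-\operatorname{Diag}(v)\in K_N$.*

*Proof.* Round the $z_i$ independently to neighbouring integers $\eta_i$ with $\mathbb E\eta_i=z_i$. Then $|\eta|\ge N$, so $\mathbb E M(\eta)\in K_N$. Since $\operatorname{Var}\eta_i=\{z_i\}(1-\{z_i\})$, the given matrix is $\mathbb EM(\eta)$ plus a nonnegative diagonal matrix. The latter lies in $K_\infty$. ∎

The choice $v_i=0$ is always allowed, and $v_i=z_i$ is allowed when $z_i$ is an integer. A first consequence is the following auxiliary fact about a single varying level.

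**Lemma 3.2.** *Give the blocks in a fixed nonempty set the level $N$, and all other blocks the level $\infty$. The resulting error satisfies $\varepsilon_N\asymp N^{-\theta}$, where $\theta\ge1$ is rational or infinite.*

*Proof.* Let $g(t)$ be the supremum of $-p[X_1,\dots,X_d]$ over the following matrices. In the chosen blocks, $X_k=\bar M(\xi)$ for a *real* vector $\xi$ with entries in $\{0\}\cup[1,\infty)$ and $|\xi|\ge t$. In the other blocks, $X_k=xx^\top$ with $x\in\Delta_{n_k}$. Clearly $\varepsilon_N\le g(N)$.

For such a $\xi$, Lemma 3.1 applies to $z=\xi/2$ and $v=\xi/4$, because $\{z_i\}(1-\{z_i\})\le z_i/2$ when $z_i=0$ or $z_i\ge1/2$. With $n=\max_kn_k$ this gives

$$g(2N+2n)\le\varepsilon_N\le g(N).$$

For large $t$, the function $g$ is finite, nonnegative and semialgebraic. Such a function is eventually zero or asymptotic to $ct^{-\theta}$ with $\theta\in\mathbb Q$, by Puiseux expansion; see [2]. Lemma 2.1 gives $\theta\ge1$. ∎

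The next theorem writes a generator of high level as a nearby rank-one matrix plus a small multiple of a matrix of lower level.

**Theorem 3.1.** *Let $q,N\ge2$ be integers and let $(n+2)/q\le\gamma\le1$. If $\xi\in\mathbb N^n$ and $|\xi|\ge q(N+n)$, then*

$$\bar M(\xi)=(1-\gamma)uu^\top+\gamma Z$$

*for some $Z\in H_N$ and some $u\in\Delta_n$ with $\|u-\xi/|\xi|\|_1\le2n/|\xi|$.*

*Proof.* Put

$$k_i=\lceil\xi_i/q\rceil,\qquad \rho_i=k_i-\frac{\xi_i}q,\qquad w_i=\frac{\xi_i-k_i}{q-1}=\frac{\xi_i}q-\frac{\rho_i}{q-1}.$$

Then $0\le\rho_i\le1-1/q$, $w_i\ge0$ and $\xi_i-1\le qw_i\le\xi_i$.

Independently for each $i$, let $(z_i,v_i)$ be $(k_i,k_i)$ with probability $1/q$ and $(w_i,0)$ otherwise. In every outcome,

$$\lfloor z_i\rfloor\ge\lfloor(\xi_i-1)/q\rfloor\ge\xi_i/q-1.$$

Lemma 3.1 therefore gives $zz^\top-\operatorname{Diag}(v)\in K_N$. Moreover,

$$\mathbb Ez_i=\frac{\xi_i}q,\qquad \operatorname{Var}z_i=\frac{\rho_i^2}{q-1}\le\frac{\rho_i}q,\qquad \mathbb Ev_i=\frac{\xi_i}{q^2}+\frac{\rho_i}q.$$

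So $M(\xi)/q^2$ equals $\mathbb E[zz^\top-\operatorname{Diag}(v)]$ plus a nonnegative diagonal matrix.

With probability $(1-1/q)^n$, the second alternative is chosen for every $i$, and the outcome is $ww^\top$. Put $u=w/|w|$. Removing this outcome shows that $\bar M(\xi)-\omega uu^\top\in K_N$, where

$$\omega=\Big(1-\frac1q\Big)^n\frac{q^2|w|^2}{|\xi|(|\xi|-1)}\ge\Big(1-\frac1q\Big)^n\Big(1-\frac n{|\xi|}\Big)^2\ge\Big(1-\frac1q\Big)^{n+2}\ge1-\gamma.$$

Since $uu^\top\in K_N$, the matrix $\bar M(\xi)-(1-\gamma)uu^\top$ also lies in $K_N$. Its entries sum to $\gamma$, which defines $Z$. The estimate for $u$ follows from $\|qw-\xi\|_1\le n$. ∎

**Corollary 3.1.** *Let $q_k\ge2$ be integers and let $N'_k\ge q_k(N_k+n_k)$. Then*

$$\varepsilon(N'_1,\dots,N'_d)\le\Big(\sum_k\frac{n_k+2}{q_k}\Big)\,\varepsilon(N_1,\dots,N_d).$$

*If the sum is at most $1/2$, and $\ell,\ell'$ are the bounds at the two tuples of levels, then*

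$$\ell'-\ell\le p^{\min}-\ell\le2(\ell'-\ell).$$

*Proof.* By monotonicity we may assume that the sum is less than one. Decompose each matrix of a minimizing tuple of generators with $\gamma_k=(n_k+2)/q_k$, and expand. The term consisting only of rank-one parts is nonnegative. The other terms are at least $-\varepsilon(N_1,\dots,N_d)$, and their total weight is $1-\prod_k(1-\gamma_k)\le\sum_k\gamma_k$. The second assertion is a rearrangement of the first. ∎

For $d=2$, Lemma 3.2 defines exponents $a$ and $b$ by

$$\varepsilon(S,\infty)\asymp S^{-a},\qquad\varepsilon(\infty,R)\asymp R^{-b}.\tag{3.1}$$

**Corollary 3.2.** *For every StBQP, $\varepsilon(S,R)\lesssim S^{-a}+R^{-b}+(SR)^{-1}$.*

*Proof.* Let $X,Y$ be generators attaining $\ell(S,R)$. Apply Theorem 3.1 with $\gamma=1/2$ and $q=2\max(n,m)+4$. We obtain $X=(U+Z)/2$ and $Y=(U'+Z')/2$, where

$$U,U'\in H_\infty,\qquad Z\in H_{\lfloor S/q\rfloor-n},\qquad Z'\in H_{\lfloor R/q\rfloor-m}.$$

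In addition, $X-U=O(1/S)$ and $Y-U'=O(1/R)$. Bilinearity gives

$$p[X,Y]=\tfrac12p[Z,U']+\tfrac12p[U,Z']+p[X-U,Y-U'].$$

The three terms are at least $-CS^{-a}$, $-CR^{-b}$ and $-C/(SR)$. ∎

## 4 Exact quality of approximation

We now study sequences of integer points on which $\hat p$ is negative. Dominant terms were used in [4, 8] to decide finite convergence. Here we use them to produce quantitative lower bounds that hold at all large levels simultaneously.

Call a sequence of nonnegative integer vectors $\xi$ *regular* if:

- every block sum tends to infinity;
- every coordinate is constant or tends to infinity;
- in each block $k$, a fixed index $i_k$ carries a largest coordinate;
- every ratio of two monomials of degree at most $2d$ in the nonzero coordinates converges in $[0,\infty]$.

Any sequence with the first property has a regular subsequence. We suppress the sequence index.

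Let $\sigma$ be the constant vector obtained from $\xi$ by setting the unbounded coordinates to zero. Two unbounded coordinates of one block are in the same *class* if their ratio has a finite positive limit.

An exponent $\alpha$ is *visible* if eventually $\alpha\le\xi$. In that case $\xi^{\underline\alpha}/\xi^\alpha$ has a positive limit. Otherwise $\xi^{\underline\alpha}=0$. Let $U(\alpha)$ be the set of blocks in which $\alpha$ involves an unbounded coordinate. For a family $\mathcal U$ of sets of blocks, put

$$\Sigma=\sum_{U(\alpha)\in\mathcal U}c_\alpha\xi^{\underline\alpha},\qquad \Sigma_{\rm abs}=\sum_{U(\alpha)\in\mathcal U}|c_\alpha|\xi^{\underline\alpha}.$$

We shall repeatedly use the following immediate fact:

$$\text{if }\alpha\text{ is visible, }\ U(\alpha)\in\mathcal U\ \text{ and }\ \Sigma_{\rm abs}=o(\xi^\alpha),\ \text{ then }c_\alpha=0.\tag{4.1}$$

**Lemma 4.1.** *Let $\xi$ be regular and let $\mathcal U$ be closed under taking supersets. At least one of the following holds.*

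(i) $\Sigma\gtrsim\Sigma_{\rm abs}$.

(ii) *There are $J\in\mathcal U$ and $c>0$ such that, for all large $N_1,\dots,N_d$, some nonnegative integer vector $\eta$ with these block sums satisfies*

$$\hat p(\eta)\le-c\prod_{k\in J}N_k.$$

*In (ii), if $k\in J$ and all classes of block $k$ are singletons, one can take $\eta^{(k)}=(N_k-1)e_i+e_j$ with fixed, possibly equal, indices $i,j$.*

*Proof.* Suppose (i) fails. Then $\Sigma_{\rm abs}>0$ eventually, and by regularity $\Sigma/\Sigma_{\rm abs}$ has a nonpositive limit.

Put two visible exponents in the same group if, in each block, they either coincide or are both supported in one and the same class. Within a group, $U(\alpha)$ is constant and all $\xi^\alpha$ are comparable. Consider the groups that have $U(\alpha)\in\mathcal U$, contain a nonzero coefficient, and satisfy $\xi^\alpha\asymp\Sigma_{\rm abs}$. Such groups exist, and all other groups contribute $o(\Sigma_{\rm abs})$ to $\Sigma$. So one of them contributes a nonpositive limit to $\Sigma/\Sigma_{\rm abs}$. Fix it, and let $J$ be its set $U(\alpha)$.

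Let $J'\subseteq J$ consist of the blocks $k$ in which this group is supported in a single class $A_k$. Its terms add up to $x^\beta f$. Here $\beta$ is their common part outside $J'$, and $f\ne0$ is multi-quadratic in the variables of the classes $A_k$.

The normalized vectors $\xi_{A_k}/|\xi_{A_k}|$ converge to positive vectors $z^{(k)}$. The contribution of the group to $\Sigma$ is

$$\xi^{\underline\beta}\prod_{k\in J'}|\xi_{A_k}|^2\,\big(f(z)+o(1)\big).$$

The prefactor is comparable to $\Sigma_{\rm abs}$, so $f(z)\le0$.

Given large $N_1,\dots,N_d$, define $\eta$ as follows.

- In the blocks of $J'$, use the vector supplied by Lemma 2.2 for $f$, supported in the classes $A_k$.
- For $k\in J\setminus J'$ we have $\beta^{(k)}=e_i+e_j$ with $\xi_i^{(k)}/\xi_j^{(k)}\to\infty$. Put $\eta^{(k)}=(N_k-1)e_i+e_j$.
- For $k\notin J$, the part $\beta^{(k)}$ involves only bounded coordinates. Put $\eta^{(k)}=\beta^{(k)}+(N_k-2)e_{i_k}$.

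Let $\alpha\le\eta$ be an exponent. In a block of the second kind, $\alpha^{(k)}$ is $\beta^{(k)}$ or $2e_i$. In a block of the third kind, it is $\beta^{(k)}$ or it involves $i_k$. Hence $\alpha$ is visible and $U(\alpha)\supseteq J$. Furthermore, either $\alpha$ belongs to the fixed group or $\xi^\alpha/\Sigma_{\rm abs}\to\infty$. In the latter case $c_\alpha=0$ by (4.1). Therefore

$$\hat p(\eta)=\eta^{\underline\beta}\hat f(\eta)\le-c\prod_{k\in J\setminus J'}(N_k-1)\prod_{k\in J'}N_k.$$

This proves (ii). The last assertion follows from the construction. ∎

Let $\mathcal T$ be the family of sets $J\subseteq\{1,\dots,d\}$ for which

$$\varepsilon(N_1,\dots,N_d)\gtrsim\prod_{k\in J}N_k^{-1}\prod_{k\notin J}N_k^{-2},\tag{4.2}$$

with the levels varying independently. This family is closed under taking subsets. For a regular sequence, define the quadratic forms

$$Q_k(x)=p[M(\sigma^{(1)}),\dots,xx^\top,\dots,M(\sigma^{(d)})],$$

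where $xx^\top$ stands in position $k$.

**Lemma 4.2.** *Let $\xi$ be regular with $\delta:=-\hat p(\xi)>0$, and let $\mathcal U$ be the complement of $\mathcal T$.*

(i) *We have $\emptyset\in\mathcal T$.*

(ii) *Suppose that $\delta\to\infty$ and that every member of $\mathcal T$ has at most one element. Then there is $k$ with $\{k\}\in\mathcal T$ such that, along a subsequence,*

$$\hat Q_k(\xi^{(k)})\le-c(\delta+\Sigma_{\rm abs}).$$

*Proof.* The definition of $\mathcal T$ excludes Lemma 4.1(ii), so $\Sigma\ge c\Sigma_{\rm abs}$ eventually. If $\emptyset\notin\mathcal T$, then $\mathcal U$ contains every set and $\hat p(\xi)=\Sigma\ge0$, a contradiction.

For (ii), note that $\hat Q_k(\xi^{(k)})$ is the sum of the terms with $U(\alpha)\subseteq\{k\}$. The terms with $U(\alpha)=\emptyset$ are constant. Hence

$$\sum_{k:\{k\}\in\mathcal T}\hat Q_k(\xi^{(k)})=-\delta-\Sigma+O(1),$$

and the claim follows. ∎

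We first determine the possible exponents in (3.1).

**Theorem 4.1.** *For every StBQP, $a,b\in\Theta$.*

*Proof.* By symmetry and Lemma 3.2, it suffices to show that $2<b<\infty$ implies $b\in\{3,4\}$. For each large $R$, choose $x\in\Delta_n$ and $\zeta\in\mathbb N^m$ with $|\zeta|=R$ attaining $\ell(\infty,R)$. Then

$$\delta:=-p[xx^\top,M(\zeta)]\asymp R^{2-b}.$$

*Step 1: separating the scales of $x$.* Along a subsequence we can write $x=t_1v_1+\dots+t_lv_l$ with fixed $v_i\in\Delta_n$, $t_i>0$ and $t_{i+1}/t_i\to0$. Indeed, pass to a subsequence on which $x/|x|$ has a limit $v_1$, and let $t_1$ be maximal with $x-t_1v_1\ge0$. Then $t_1/|x|\to1$, and the remainder has smaller support than $x$. Repeat with the remainder until it is zero.

The bound $\ell(\infty,R)$ of the form $p(\sum_it_iv_i,y)$ on $\Delta_l\times\Delta_m$ is at least that of $p$, with equality along the subsequence. By Lemmas 2.1 and 3.2, this form has minimum zero and the same exponent $b$. We replace $p$ by it, so that $x=t$.

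*Step 2: excluding cancellation.* Put $\xi_i=\lceil Rt_i/t_l\rceil$ and pass to a subsequence on which $(\xi,\zeta)$ is regular. All coordinates of the first block are unbounded, and its classes are singletons. Apply Lemma 4.1 with $\mathcal U=\{\{1,2\}\}$.

Suppose alternative (ii) holds. Then for all large $S',R'$ there are $\eta=(S'-1)e_i+e_j$ and $\zeta'$ with $|\zeta'|=R'$ such that $\hat p(\eta,\zeta')\le-cS'R'$. The vector $w=(S'-2)e_i+e_j$ satisfies

$$ww^\top=\frac{S'-2}{S'-1}M(\eta)+e_je_j^\top.$$

So $p[ww^\top,M(\zeta')]\le-cS'R'/2+CR'^2$. Taking $S'$ to be a large fixed multiple of $R'$ and normalizing gives $\varepsilon(\infty,R')\gtrsim R'^{-2}$. This contradicts $b>2$.

Hence alternative (i) holds. Let $\Sigma'$ and $\Sigma'_{\rm abs}$ be obtained from $\Sigma$ and $\Sigma_{\rm abs}$ by replacing each $\xi^{\underline{\alpha^{(1)}}}$ with $t^{\alpha^{(1)}}$. This multiplies every term by $(1+o(1))(t_l/R)^2$, so $\Sigma'\gtrsim\Sigma'_{\rm abs}$. Since $-\delta=Q_1(t)+\Sigma'$, we obtain

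$$Q_1(t)\le-c(\delta+\Sigma'_{\rm abs}).\tag{4.3}$$

*Step 3: reducing to two variables.* Among the monomials with a negative coefficient in $Q_1$, let $t_it_j$, with $i\le j$, be largest. We may assume that the pair is fixed. By (4.3),

$$\delta+\Sigma'_{\rm abs}\lesssim t_it_j.\tag{4.4}$$

If $i<j$, the coefficient of $t_i^2$ in $Q_1$ is zero. A negative one would contradict maximality, and a positive one would give $Q_1(t)>0$.

For $\rho\in\mathbb N$, consider the quadratic form

$$P_\rho(w)=p[ww^\top,M(\sigma^{(2)}+\rho e_{i_2})].$$

Its coefficients are polynomials in $\rho$ of degree at most two, and $P_0=Q_1$. Suppose the coefficient of $w_gw_h$ has degree $\nu\ge1$. Then $\Sigma'_{\rm abs}$ contains a term of order $t_gt_hR^\nu$, so

$$t_gt_hR^\nu\lesssim t_it_j.\tag{4.5}$$

In particular, the coefficients of $w_i^2$ and $w_iw_j$ do not depend on $\rho$. If $i=j$, then $P_\rho(e_i)$ is a negative constant, which forces $b\le2$. So $i<j$, and

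$$P_\rho(e_i+\tau e_j)=-c\tau+\pi(\rho)\tau^2$$

for a polynomial $\pi$. Let $\nu\in\{0,1,2\}$ be its degree, with $\nu=0$ if $\pi$ is constant.

Taking $\tau$ to be a small multiple of $\rho^{-\nu}$ gives $\varepsilon(\infty,R)\gtrsim R^{-2-\nu}$. Thus $b\le2+\nu$, and so $\nu\ge1$. Now (4.5) with $g=h=j$ gives $t_j\lesssim R^{-\nu}$, and (4.4) gives $\delta\lesssim R^{-\nu}$. Therefore $b=2+\nu\in\{3,4\}$. ∎

We can now prove the main result, which is (1.2).

**Theorem 4.2.** *For every StBQP there are $a,b\in\Theta$ and $\Gamma\subseteq\{1,2\}^2$ such that, uniformly for all large $S$ and $R$,*

$$\varepsilon(S,R)\asymp S^{-a}+R^{-b}+\sum_{(i,j)\in\Gamma}S^{-i}R^{-j}.$$

*Unless the bound is exact at some finite pair of levels, one can take $(2,2)\in\Gamma$. Every nonzero monomial allowed here occurs, for some instance, as a term that cannot be omitted.*

*Proof.* Take $a,b$ from (3.1). They lie in $\Theta$ by Theorem 4.1. Let $\Phi(S,R)$ be the sum of $S^{-a}$, $R^{-b}$ and the monomials in (4.2) for $J\in\mathcal T$. Monotonicity and the definition of $\mathcal T$ give $\varepsilon\gtrsim\Phi$. If the bound is never exact, Lemma 4.2(i), applied to a regular sequence of minimizers, shows that $\Phi$ contains $(SR)^{-2}$.

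Suppose that $\varepsilon\lesssim\Phi$ fails. Then there is a sequence with $S,R\to\infty$ along which $\varepsilon>0$ and $\Phi=o(\varepsilon)$. Choose minimizers $(\xi,\zeta)$ of $\hat p$ at these levels and pass to a regular subsequence. Put

$$\delta=-\hat p(\xi,\zeta)\asymp S^2R^2\,\varepsilon(S,R).$$

Corollary 3.2 shows that $\{1,2\}\notin\mathcal T$. Since $\emptyset\in\mathcal T$, we have $\delta\to\infty$. So Lemma 4.2(ii) applies, say with $k=1$. As $\{1\}\in\mathcal T$ and $\Phi=o(\varepsilon)$, we also have $\delta/S\to\infty$. The vector $x=\xi-\sigma^{(1)}$ therefore satisfies

$$Q_1(x)=\hat Q_1(\xi)+O(S)\le-c(\delta+\Sigma_{\rm abs}).$$

Fix $\lambda\in(0,1)$ with $2\lambda\le c$, and put $\zeta'=\sigma^{(2)}+\lfloor\lambda\zeta_{i_2}\rfloor e_{i_2}$. In the expansion of $p[xx^\top,M(\zeta')]$, the terms not involving $i_2$ add up to $Q_1(x)$. Every other nonzero term has a visible exponent with $U(\alpha)=\{1,2\}$. Its absolute value is eventually at most $2\lambda$ times the corresponding term of $\Sigma_{\rm abs}$. Hence

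$$p[xx^\top,M(\zeta')]\le-c(\delta+\Sigma_{\rm abs})+2\lambda\Sigma_{\rm abs}\le-c\delta.$$

Since $|x|\le S$ and $|\zeta'|\asymp R$, it follows that

$$\varepsilon(S,R)\lesssim\varepsilon(\infty,|\zeta'|)\lesssim R^{-b}.$$

This contradicts $\Phi=o(\varepsilon)$. The final assertion is proved by Examples 5.1–5.3. ∎

The same lemmas apply to the standard multi-quadratic program (StMQP) of [10]. Its *order* is the number $\theta$ with $\varepsilon(N,\dots,N)\asymp N^{-\theta}$, given by Lemma 3.2. The order $\infty$ means finite convergence.

**Theorem 4.3.** *The set of orders of StMQP instances with $d$ blocks, of arbitrary sizes, is exactly*

$$(\mathbb Q\cap[1,2d-2])\cup\{2d-1,\ 2d,\ \infty\}.$$

*Proof.* Let $\theta<\infty$. By Lemma 3.2, $\theta$ is rational and at least one. Put $\mu=2d-\theta$ and take a regular sequence of minimizers $\xi$, so that $\delta=-\hat p(\xi)\asymp N^\mu$. Lemma 4.2(i) gives $\mu\ge0$. We must exclude $0<\mu<2$ with $\mu\ne1$.

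In that case $\delta\to\infty$, and every member of $\mathcal T$ has at most one element. Take $k$ from Lemma 4.2(ii) and put $W=\delta+\Sigma_{\rm abs}$. Since $\{k\}\in\mathcal T$, we have $\mu\ge1$, hence $\mu>1$. So $W/N\to\infty$ and

$$Q_k(\xi^{(k)})=\hat Q_k(\xi^{(k)})+O(N)\le-cW.$$

Set to zero the coordinates of $\xi^{(k)}$ that are at most $\lambda W/N$. This changes $Q_k$ by $O(\lambda W)$, so its value stays negative for a small fixed $\lambda>0$. Pass to a subsequence on which the remaining support $L$ is constant. Fix one $x^*\ge0$ with support $L$ and $Q_k(x^*)<0$.

Evaluate $p[X_1,\dots,X_d]$ at

$$X_k=x^*x^{*\top},\qquad X_l=M\big(\sigma^{(l)}+(N-|\sigma^{(l)}|)e_{i_l}\big)\quad(l\ne k).$$

Consider an exponent $\alpha$ that can contribute and involves some $i_l$ with $l\ne k$. It is visible, has $|U(\alpha)|\ge2$, and satisfies $\xi^\alpha\gtrsim(W/N)^2N$. Thus $\xi^\alpha/W\to\infty$, and $c_\alpha=0$ by (4.1).

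The value is therefore $Q_k(x^*)<0$ for every large $N$. Normalizing and using (2.1), we get $\varepsilon(N,\dots,N)\gtrsim N^{-2(d-1)}$. Hence $\mu\ge2$, a contradiction.

Example 5.3 shows that all the listed orders occur. ∎

## 5 Illustrative examples

In this section each simplex has one slack coordinate, which we omit. A block thus ranges over $\{x\ge0\mid|x|\le1\}$, and the objective has degree at most two in it. After homogenization, evaluation at $\bar M(\xi)$ with level $N$ amounts to the substitutions

$$x_i\mapsto\frac{\xi_i}N,\qquad x_i^2\mapsto\frac{\xi_i(\xi_i-1)}{N(N-1)},\qquad x_ix_j\mapsto\frac{\xi_i\xi_j}{N(N-1)}\quad(i\ne j).$$

**Example 5.1 (all rational orders between 1 and 2).** Chains of equations are a classical source of large Łojasiewicz exponents; see [9]. We need a bi-affine chain with a prescribed rational exponent.

Fix integers $1\le k_0<k_1$. For $k_0<k\le k_1$ and $1\le i<k$, introduce variables $x_{k,i}$ and $y_{k,i}$. Put $x_{k,0}=y_{k,0}=1$, $u_k=x_{k,k-1}$ and $u_{k_0}=0$. Define

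$$p=\sum_{k=k_0+1}^{k_1}\Big[\sum_{i=0}^{k-1}(x_{k,i}y_{k,k-1-i}-u_k)^2+\sum_{i=1}^{k-1}(x_{k,i}y_{k,k-i}-u_{k-1})^2\Big].$$

This is a StBQP objective with minimum zero, attained at the origin. Let $\kappa=k_0/(2k_1)$ and $\theta=1/(1-\kappa)$. Every rational $\theta\in(1,2)$ arises in this way. We claim that

$$\varepsilon(S,R)\asymp S^{-\theta}+R^{-\theta}.\tag{5.1}$$

Put $\omega=\sqrt p$. For fixed $k$, the $k$ products $x_{k,i}y_{k,k-1-i}$ multiply to the same monomial as the $k-1$ products $x_{k,i}y_{k,k-i}$. Hence

$$\max(u_k-\omega,0)^k\le(u_{k-1}+\omega)^{k-1}.$$

Since $\omega$ is bounded, induction gives $u_k\le C\omega^{k_0/k}$. So every monomial inside the squares is at most $Cp^\kappa$.

Each square has the form $(g-h)^2$, where $g,h$ are bi-affine with values in $[0,1]$. The quantity $V_j(g-h)^2$ is the variance of $g-h$ when block $j$ is replaced by a random vertex with the given mean. Since $(g-h)^2\le g+h$, this variance lies between $0$ and $g+h$. Consequently

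$$0\le V_jp\le Cp^\kappa\qquad(j=1,2).$$

For the reverse estimate, take $x_{k,i}=y_{k,i}=\tau^{i/(k(k-1))}$ with $\tau>0$ small. All squares vanish except those containing $u_{k_0}$, so $p=k_0\tau^{2/k_0}$. The square $(y_{k_1,k_1-1}-x_{k_1,k_1-1})^2$ alone gives

$$V_jp\ge\tau^{1/k_1}(1-\tau^{1/k_1})\ge cp^\kappa\qquad(j=1,2).$$

With $N=\min(S,R)$, these estimates show that the maximum of $V_1p/S+V_2p/R-p$ is comparable to $N^{-\theta}$. Since $\theta<2$, Lemma 2.1 proves (5.1).

The smallest case is $p=(x-y)^2+x^2y^2$ on $[0,1]^2$, with order $4/3$.

**Example 5.2 (adding a block).** Let $f$ have minimum zero and error $\beta\le1/2$ at given levels. Add a new block of level $S$. For $\gamma>0$ with $\beta\le2\gamma$, we have

$$\max\Big\{\frac\beta S,\frac{\beta^2}{4\gamma}\Big\}\le\max_{0\le j\le S}\Big\{\frac{\beta j}S-\frac{\gamma j(j-1)}{S(S-1)}\Big\}\le\frac\beta S+\frac{\beta^2}{4\gamma}.\tag{5.2}$$

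The lower bounds come from $j=1$ and from (2.1) applied to $\gamma x^2-\beta x$. The upper bound follows from $j(j-1)/(S(S-1))\ge((j-1)/S)^2$ for $j\ge1$. Taking $\gamma=1$, we see that

$$xf+x^2\quad\text{has error comparable to}\quad\beta/S+\beta^2.\tag{5.3}$$

Next, $j_1(j_1-1)+j_2(j_2-1)-\beta j_1j_2$ equals $-\beta$ at $(1,1)$. It is nonnegative at all other points of $\mathbb N^2$, since $j^2\le2j(j-1)$ for $j\ge2$. Therefore

$$x_1x_2f+x_1^2+x_2^2\quad\text{has error exactly}\quad\frac{\beta}{S(S-1)}.\tag{5.4}$$

At equal levels $N$ we have $\beta=O(1/N)$. So (5.3) raises the order by one, and (5.4) raises it by two. Adding a block on which the objective does not depend preserves the order.

**Example 5.3 (integer exponents).** Let $\varphi(y)=y_1^2-y_1y_2+y_2^2$. Then

$$\hat\varphi(\zeta)=\varphi(\zeta_1-1,\zeta_2-1)-1.$$

This equals $-1$ at $(1,1)$ and is nonnegative at all other integer points. So $\varphi$ has error $1/(R(R-1))$. The form $(y_1-y_2)^2$ has error comparable to $1/R$, by Lemma 2.1 at $y_1=y_2=1/2$.

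Table 1 now follows from (5.1), (5.3) and (5.4), except for its fifth row. There a negative value requires $\zeta_1=\zeta_2=1$, so (5.2) applies with $\beta=1/(R(R-1))$ and $\gamma=1/R$.

**Table 1.** Error laws of some instances with $p^{\min}=0$.

| Objective | $\varepsilon(S,R)$, up to constant factors | Order for $S=R$ |
|---|---|---|
| $(y_1-y_2)^2$ | $R^{-1}$ | $1$ |
| Example 5.1 | $S^{-\theta}+R^{-\theta}$ | any rational $\theta\in(1,2)$ |
| $\varphi(y)$ | $R^{-2}$ | $2$ |
| $x(y_1-y_2)^2+x^2$ | $S^{-1}R^{-1}+R^{-2}$ | $2$ |
| $x\varphi(y)+x^2y_1$ | $S^{-1}R^{-2}+R^{-3}$ | $3$ |
| $x\varphi(y)+x^2$ | $S^{-1}R^{-2}+R^{-4}$ | $3$ |
| $x_1x_2\varphi(y)+x_1^2+x_2^2$ | $S^{-2}R^{-2}$ | $4$ |

These instances, together with those obtained by exchanging the blocks, prove the last assertion of Theorem 4.2. Together with the zero objective, they also realize all orders in Theorem 4.3 for $d\le2$. For $d\ge3$, Example 5.2 allows us to add $0$, $1$ or $2$ to any order that occurs with $d-1$ blocks. Induction completes the proof of Theorem 4.3.

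## 6 Conclusions

For a fixed StBQP, the error of the polyhedral hierarchy is comparable to a short sum of monomials in the two levels, and we have determined exactly which monomials can appear. Fractional exponents occur only in terms involving one level, and only between $1$ and $2$. The levels interact only through four monomials with integer exponents. For $d$ simplices with equal levels, the finite orders fill the rationals in $[1,2d-2]$ and have exactly two further values, $2d-1$ and $2d$.

Two questions remain open. We have not determined which triples $(a,b,\Gamma)$ can occur together in one instance. We also do not know whether the error is always comparable to a sum of monomials when three or more levels vary independently.
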